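\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ph}{\widehat\psi}
\newcommand{\pt}{\widetilde\psi}
\newcommand{\thh}{\widehat\theta}
\newcommand{\xt}{\widetilde x}

\title{\bf Simultaneous Parametric Bootstrap Confidence Intervals Accurate to Every Order for the Multivariate Fay-Herriot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{center}{\bf\large Abstract}\end{center}
In the multivariate Fay-Herriot model with $m$ areas, Saegusa, Sugasawa and Lahiri (2020) give a parametric bootstrap interval for one linear combination of the small area means, with coverage error $O(m^{-3/2})$. We study the joint coverage of intervals for $N\ge2$ linear combinations, which may be dense or linearly dependent. When the relative lengths of the intervals are prescribed, $r$ rounds of bootstrap calibration give a joint coverage error $O\{(\log^2N/m)^{r+1}\}$, provided that $\log N\le m^{1/2-\kappa}$ for some $\kappa>0$. One round therefore covers polynomially many combinations at once with error $O(m^{-2}\log^4m)$, and further rounds reach any power of $m^{-1}$ for up to $\exp(m^{1/2-\kappa})$ combinations. The same bound holds for studentized intervals for all the small area means. For arbitrary families, studentized intervals reach every order after a vanishing random perturbation of the standard errors. The lengths are asymptotically those obtained with known variance components, and the coverage is also asymptotically correct conditionally on the residuals. We show that this conditional property can be unattainable once $\log N$ is of order $m^{1/2}$.

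\bigskip\noindent
{\bf Key words}: Gaussian measure of polyhedra; iterated bootstrap; simultaneous inference; small area estimation.

\section{Introduction}
Surveys designed for national estimates seldom contain enough observations for each state, county or district. Small area methods compensate with models that link the areas to one another and to auxiliary records; \cite{RM2015} give a full account. The standard area-level model is due to \cite{FH1979}. Its multivariate version, developed by \cite{Fay1987} and \cite{DFG1991} for median family incomes, also uses the correlation between several characteristics of the same area.

An interval formed by inserting parameter estimates into the conditional distribution of a small area mean typically has coverage error of order $m^{-1}$, where $m$ is the number of areas. Analytical corrections were derived by \cite{Datta2002} and \cite{YL2014}, and by \cite{IK2021} for the mean vector of one area. Among bootstrap methods, \cite{HM2006} calibrated an interval centered at the regression estimate to error $O(m^{-2})$, with a further gain on iteration. \cite{CLL2008} bootstrapped the studentized error of the empirical best linear unbiased predictor (EBLUP). \cite{SSL2020} brought that approach to the multivariate model. Their main theorem gives the error $O(m^{-3/2})$ for one fixed linear combination of the means.

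These results concern one area or one combination at a time, whereas a published table of estimates is used to compare many areas and groups of areas. \cite{Ganesh2009} gave Bayesian simultaneous intervals for this purpose. \cite{RLS2023} bootstrapped the maximum of the studentized errors and proved that the joint coverage tends to the nominal level. \cite{KKS2023} obtained confidence ellipsoids with error $O(m^{-1/2})$, and Tukey-type intervals with the same error in nearly balanced designs. We know of no higher-order result for a growing number of intervals centered at the EBLUPs.

In this paper we prove such a result, to every order and for arbitrary families of up to $\exp(m^{1/2-\kappa})$ linear combinations. The calibration is the classical iterated bootstrap \citep{Beran1987,HallMartin1988,Beran1990}, applied to a maximum statistic as in \cite{RLS2023}. For a single interval, a gain of $m^{-1}$ per round is what the classical theory leads one to expect. The new point is that each round still gains a factor $\log^2N/m$ for $N$ intervals, however they depend on one another. We also show that the exponent $1/2$ cannot be increased if the conditional coverage is to remain correct.

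The proof requires bounds for all derivatives of the Gaussian probability of a polyhedron with respect to the covariance matrix. First-order bounds go back to an argument of Nazarov; see \cite{DNS2023} for dilations. \cite{FKLZ2023} used the divergence theorem on faces to bound spatial derivatives of higher order, under conditions on the angles between faces. \cite{LM2026} and \cite{CCKK2026} have recently obtained related estimates without covariance restrictions, in work on central limit theorems for sums of independent vectors. For such sums, \cite{Koike2024} proved second-order accuracy of a double bootstrap. We need a bound in operator norm that is proportional to the local oscillation of the probability, and we prove it from first principles. To analyze the iteration we represent the estimator under all parameter values as one smooth random map, a device taken from \cite{KZ2021}.

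Section 2 presents the model, the estimators, the intervals and the theorems. Section 3 applies them to families that arise in practice, and Section 4 lists what remains open. All proofs are in the Appendix.

\section{Simultaneous Bootstrap Confidence Intervals for the Multivariate Fay-Herriot Model}

\subsection{Multivariate Fay-Herriot model}
Area $i$ has an unknown mean vector $\theta_i\in\R^s$ and a direct estimate $y_i$, which satisfy
\begin{equation}\label{model}
y_i=\theta_i+\varepsilon_i,\qquad \theta_i=X_i\beta+v_i,\qquad i=1,\ldots,m.
\end{equation}
The vectors $\varepsilon_i\sim\Nor(0,D_i)$ and $v_i\sim\Nor(0,A(\psi))$ are mutually independent. The matrices $X_i$ and $D_i$ are known, while $\beta\in\R^p$ and $\psi\in\Psi\subset\R^k$ are unknown. The dimensions $s$ and $k$ are fixed. Put $n=ms$ and stack the areas to form $y,\theta,\varepsilon\in\R^n$ and the $n\times p$ matrix $X$. Let $D={\rm diag}(D_1,\ldots,D_m)$, and let the columns of $Q$ be an orthonormal basis of the orthogonal complement of the columns of $X$. For $x\in\Psi$ define
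\[
\Sigma_x=I_m\otimes A(x)+D,\qquad P_x=Q(Q^\top\Sigma_xQ)^{-1}Q^\top,\qquad V_x=D-DP_xD.
\]
When $\psi$ is known, the best linear unbiased predictor of $\theta$ is $y-DP_\psi y$. Its error is $e=DP_\psi y-\varepsilon$. The identity $P_\psi\Sigma_\psi Q=Q$ shows that
\begin{equation}\label{indep}
e\sim\Nor(0,V_\psi),\qquad e\text{ is independent of }Q^\top y.
\end{equation}
Our targets are $c_1^\top\theta,\ldots,c_N^\top\theta$ for known unit vectors $c_j\in\R^n$. Both $N$ and the vectors may change with $m$. We write $\sigma_j(x)=(c_j^\top V_xc_j)^{1/2}$.

\subsection{Estimation of model parameters}
Given an estimator $\ph$, the EBLUP is $\thh=y-DP_{\ph}\,y$. The restricted maximum likelihood (REML) and maximum likelihood (ML) estimators minimize over $x\in\Psi$, respectively,
\[
\log\det(Q^\top\Sigma_xQ)+y^\top P_xy\qquad\text{and}\qquad \log\det\Sigma_x+y^\top P_xy.
\]
Other estimators are allowed if they have error $O(m^{-1/2})$ and bias $O(m^{-1})$, smoothly in $\psi$. To make this precise, generate the data for all $\psi$ from one vector $Z\sim\Nor(0,I_n)$ through
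\begin{equation}\label{couple}
y=X\beta+\Sigma_\psi^{1/2}Z.
\end{equation}
Let $\|g\|_j$ be the largest supremum norm of the partial derivatives of $g$ of orders $0,\ldots,j$. We call $\ph$ \emph{regular} if it is a $\Psi$-valued function of $Q^\top y$ and, for every positive integer $J$ and every closed ball $\mathcal U$ in the interior of $\Psi$, there is a $C^J$ function $\zeta$ on $\mathcal U$, depending on $Z$, such that
\begin{equation}\label{regular}
\begin{gathered}
\sup_{\psi\in\mathcal U}\Pr\{\ph\ne\psi+\zeta(\psi)\}=O(m^{-J}),\\
E\|\zeta\|_J^J=O(m^{-J/2}),\qquad \|E\zeta\|_J=O(m^{-1}).
\end{gathered}
\end{equation}
Proposition \ref{prop:ml} below verifies this for REML and ML.

\subsection{Confidence intervals via iterated parametric bootstrap}
We consider intervals $c_j^\top\thh\pm q\,w_j(\pt)$ with a common critical value $q$. The weights $w_j$ determine the relative lengths, and we allow three choices.
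\begin{itemize}
\item[(a)] \emph{Prescribed weights, arbitrary family.} The $w_j$ are any positive constants, for example the standard errors of the direct estimates $c_j^\top y$.
\item[(b)] \emph{Studentized, well-conditioned family.} We take $w_j(x)=\sigma_j(x)$. The eigenvalues of the Gram matrix $(c_j^\top c_l)$ are required to stay in a fixed compact subset of $(0,\infty)$.
\item[(c)] \emph{Studentized, arbitrary family.} We take $w_j(x)=\sigma_j(x)$ and $\pt=\ph+\eta\xi$. Here $\eta>0$ is small, and $\xi$ is drawn independently from a fixed $C^\infty$ density on $\R^k$ supported in the unit ball. If $\ph+\eta\xi\notin\Psi$, we put $\pt=\ph$.
\end{itemize}
In cases (a) and (b) there is no randomization: $\eta=0$ and $\pt=\ph$.

All $N$ intervals cover their targets exactly when $M\le q$, where
\[
M=\max_{j\le N}|c_j^\top(\theta-\thh)|/w_j(\pt).
\]
If $\psi$ were known, \eqref{indep} would give exact simultaneous intervals with half-lengths $q_{\rm or}(\psi)w_j(\psi)$, where $q_{\rm or}(\psi)$ is the $(1-\alpha)$-quantile of $\max_j|c_j^\top e|/w_j(\psi)$.

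We start from the plug-in version of this value. Let $q_0(x)$ be the $(1-\alpha)$-quantile of $\max_j|c_j^\top e|/w_j(\xt)$, where $e\sim\Nor(0,V_x)$ and $\xt$ is obtained from $x$ as $\pt$ is from $\ph$. Then define
\begin{equation}\label{iterate}
q_{r+1}(x)=q_r(x)\times\big\{(1-\alpha)\text{-quantile of }M^*/q_r(\ph^*)\big\}.
\end{equation}
Here $M^*$ and $\ph^*$ are computed from a sample $(\theta^*,y^*)$ drawn from \eqref{model} with $\psi=x$, using a fresh $\xi$. Their joint law does not involve $\beta$. The intervals after $r$ rounds are
\begin{equation}\label{band}
I_j^{(r)}=\big[\,c_j^\top\thh-q_r(\ph)w_j(\pt),\ \ c_j^\top\thh+q_r(\ph)w_j(\pt)\,\big],\qquad j=1,\ldots,N.
\end{equation}
For $N=r=1$, cases (a) and (b) both give the symmetric form of the interval of \cite{SSL2020}, except that our standard error includes the contribution of estimating $\beta$. That contribution need not be negligible when $c_j$ involves many areas.

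\begin{thm}\label{thm:main}
Suppose that the following hold.
\begin{itemize}
\item The eigenvalues of the $D_i$ lie in a fixed compact subset of $(0,\infty)$, and $X$ has full column rank $p\le m/4$, with $p=0$ allowed.
\item The set $\Psi$ is compact. The map $A$ is $C^\infty$ and positive definite on a neighborhood of $\Psi$, and $\|A(x)-A(x')\|/|x-x'|$ is bounded away from zero for distinct $x,x'\in\Psi$.
\item The estimator $\ph$ is regular, and the true $\psi$ lies in a fixed compact subset $\Psi_0$ of the interior of $\Psi$.
\end{itemize}
Fix $\alpha\in(0,1)$, $\kappa\in(0,1/2)$ and an integer $r\ge0$, and put $L=4+\log(2N)$. In cases {\rm(a)} and {\rm(b)} let $\Lambda=L$. In case {\rm(c)} let $\Lambda=1/\eta$, and assume that $\eta L\le\eta_0$ for a sufficiently small constant $\eta_0>0$. If $\Lambda\le m^{1/2-\kappa}$, then
\begin{equation}\label{coverage}
\Big|\Pr\big(c_j^\top\theta\in I_j^{(r)}\text{ for all }j\big)-(1-\alpha)\Big|\le C\,\frac L\Lambda\Big(\frac{\Lambda^2}{m}\Big)^{r+1}.
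\end{equation}
Moreover,
\begin{gather}
\max_{j\le N}\left|\frac{q_r(\ph)w_j(\pt)}{q_{\rm or}(\psi)w_j(\psi)}-1\right|=O_P(m^{-1/2}+\eta),\label{length}\\
\Pr\big(c_j^\top\theta\in I_j^{(r)}\text{ for all }j\ \big|\ Q^\top y,\xi\big)=1-\alpha+O_P\{L(m^{-1/2}+\eta)\}.\label{conditional}
\end{gather}
The constants $C$ and $\eta_0$ and the $O_P$ terms are uniform over $m$, $N$, $\beta$, $\psi\in\Psi_0$, and all designs, vectors $c_j$ and weights satisfying the assumptions.
\end{thm}

\begin{prop}\label{prop:ml}
Under the first two conditions of Theorem \ref{thm:main}, the REML estimator is regular. If $p$ is bounded, so is the ML estimator.
\end{prop}

Statement \eqref{conditional} shows that the accuracy in \eqref{coverage} does not come from balancing substantial overcoverage in some samples against undercoverage in others. The next theorem shows that the exponent $1/2$ is the limit of this property, for every choice of critical value. In the model considered there, $\sigma_j$ does not depend on $j$, so the result applies to both equal weights and studentized intervals.

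\begin{thm}\label{thm:lower}
Let $s=1$, $p=0$, $D_i=1$ and $A(\psi)=\psi$. For every $\alpha\in(0,1)$ and $a>0$ there are unit vectors $c_1,\ldots,c_N\in\R^m$, $N=\lceil\exp(a\sqrt m)\rceil$, with the following property. For every $\sqrt m$-consistent estimator $\ph\ge0$ and every half-length $\widehat w=\widehat w(y,\xi)$, the conditional coverage
\[
\Pr\Big(\max_{j\le N}|c_j^\top(\theta-\thh)|\le\widehat w\ \Big|\ y,\xi\Big)
\]
fails to converge in probability to $1-\alpha$ uniformly over $\psi\in[1,2]$.
\end{thm}

\section{Application}
We illustrate Theorem \ref{thm:main} in the setting of \cite{DFG1991}, where $\theta_i$ holds the median incomes of families of several sizes in state $i$. The statements below are consequences of the theorem; we report no data analysis.

The first task is to attach intervals to the whole table of $ms$ means. The $c_j$ are then the coordinate vectors, so case (b) applies. One ordinary bootstrap of the studentized maximum, normalized by $q_0$, has joint coverage error $O(m^{-2}\log^4m)$. This is smaller than the $O(m^{-3/2})$ bound of \cite{SSL2020} for a single entry of the table. A second round gives $O(m^{-3}\log^6m)$.

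The second task is to include all differences between two states, together with regional and national averages. Such a family is linearly dependent and has polynomial size. With prescribed weights, one round again gives $O(m^{-2}\log^4m)$. With studentized intervals and $\eta=m^{-1/8}$, one round gives $O(m^{-13/8}\log m)$.

The third task is to compare groups of states chosen after looking at the data. The family is then infinite, and the critical value can be computed from a net.

\begin{cor}\label{cor:net}
Let $\mathcal C$ be a set of unit vectors, each within distance $m^{-r-2}$ of one of $c_1,\ldots,c_N\in\mathcal C$. Assume the conditions of Theorem \ref{thm:main}, in case {\rm(a)} with all weights equal to one or in case {\rm(c)}. Compute $q_r$ from $c_1,\ldots,c_N$ and form the interval \eqref{band} for every $c\in\mathcal C$. Then \eqref{coverage} holds for the joint coverage over $\mathcal C$.
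\end{cor}

The unit vectors that involve at most $d$ areas have such a net with $N\le m^d(3m^{r+2})^{ds}$, so $L=O(d\log m)$. If $d\le m^{1/2-2\kappa}$, all these combinations are covered jointly with error $O(m^{-2\kappa(r+1)})$, in case (a) and in case (c) with $\eta=m^{-1/2+\kappa}$. For $d=1$, case (c) yields simultaneous confidence ellipsoids for $\theta_1,\ldots,\theta_m$. A bootstrap theory for regions of this kind was among the problems raised by \cite{SSL2020}.

\section{Concluding Remarks}
In the multivariate Fay-Herriot model, higher-order accuracy of the parametric bootstrap extends from one linear combination to $\exp(m^{1/2-\kappa})$ of them, and to every order. Our results concern symmetric intervals, normal errors with known $D_i$, and variance components in the interior of the parameter space. They do not address a singular $A(\psi)$. As in \cite{SSL2020}, bootstrap quantiles are treated as exact, and the Monte Carlo error of the nested simulation in \eqref{iterate} is not analyzed.

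Two questions remain. We do not know whether the perturbation in case (c) is necessary. We use it because the probability of a degenerate polyhedron need not be smooth in the positions of its individual facets. Also, Theorem \ref{thm:lower} concerns conditional coverage. It does not exclude accurate unconditional coverage for larger families.

\appendix
\bigskip
\begin{center}{\bf Appendix}\end{center}

We write $\gamma(K;b,W)$ for the $\Nor(b,W)$ probability of $K$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\partial_b$ for the derivative along a vector $b$. The letter $C$ denotes constants that may change between occurrences and may depend on the order of differentiation. We use the following standard facts.
\begin{itemize}
\item If $K$ is convex and symmetric, then $\gamma(K;tb,W)$ is even in $t$ and nonincreasing in $|t|$, and $\gamma(K;0,W)\ge\gamma(K;0,W')$ when $W\le W'$ \citep{Anderson1955}.
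\item If $K$ is convex, then $q\mapsto\gamma(qK;0,W)$ is log-concave on $(0,\infty)$ \citep{Prekopa1973}.
\item The $u$-neighborhood of a set of standard Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+u)$ \citep{Borell1975}.
\item On a fixed product of balls, Sobolev's inequality bounds $\|g\|_j$ by a constant times the sum of the $L^2$ norms of finitely many derivatives of $g$. Hence pointwise moment bounds on all derivatives of a random function give the same moment bounds on $\|g\|_j$.
\end{itemize}

\section*{Gaussian Probabilities of Polyhedra}

\begin{lem}\label{lem:dilate}
Let $L\ge4$, let $K\subset\R^n$ be an intersection of at most $e^L$ closed half-spaces, and put $g(t)=\gamma(K;0,tI)$. Then $\omega=g(1-1/L)-g(1)+2/L$ is at least $1/L$, and for each $i\ge1$,
\[
|g^{(i)}(1)|\le C_iL^i\omega,
\]
where $C_i$ depends only on $i$.
\end{lem}

\begin{proof}
We may assume that $K$ has interior, since otherwise $g=0$. Let $\phi_t$ be the $\Nor(0,tI)$ density, and restrict $t$ to $\mathcal T=[1-1/L,1]$. For a nonempty face $F$, let $z_F$ be its point nearest to the origin. For a facet $F'$ of $F$, let $d(F,F')\ge0$ be the distance from $z_F$ to the affine hull of $F'$. Integrals over a face use Lebesgue measure on its affine hull, or point evaluation for a vertex.

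By homogeneity, $f=\partial_{b_1}\cdots\partial_{b_l}\phi_t$ satisfies $-2t\partial_tf=(n+l)f+x\cdot\nabla f$. If $F$ has codimension $j$, the tangential field $(x-z_F)f$ has divergence $(n-j)f+(x-z_F)\cdot\nabla f$ within $F$. The divergence theorem, which applies to unbounded faces by Gaussian decay, gives
\begin{equation}\label{euler}
-2t\,\partial_t\int_Ff=(j+l)\int_Ff+\int_F\partial_{z_F}f+\sum_{F'}d(F,F')\int_{F'}f.
\end{equation}

A \emph{chain} of length $j$ is a sequence $K=F_0\supset\cdots\supset F_j$ in which each face is a facet of the preceding one. There are at most $e^{jL}$ such chains. Give a chain the weight $w=\prod_{i=1}^jd(F_{i-1},F_i)$ and put $\rho=|z_{F_j}|$. Then $|z_{F_i}|\le\rho$ for all $i\le j$, so $w\le(2\rho)^j$. Summing over chains of length $j$, define
\[
G_j(t)=\sum w\int_{F_j}\phi_t\ge0,\qquad G_0=g.
\]
We claim that if each chain is assigned vectors $b_1,\ldots,b_l$ of length at most its $\rho$, then
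\begin{equation}\label{chain}
\sum w\,\Big|\int_{F_j}\partial_{b_1}\cdots\partial_{b_l}\phi_t\Big|\le CL^l\{G_j(t)+1\}.
\end{equation}
We may take $l\ge1$ and all $b_i\ne0$. Write $z=z_{F_j}$ and $Y=\max_i|b_i\cdot(x-z)|/|b_i|$. The integrand is at most $C\rho^l(1+\rho+Y)^l\phi_t(x)$ in absolute value. The region $\rho+Y\le4\sqrt{(j+1)L}$ therefore contributes at most $CL^lG_j(t)$.

For the other region, note that $(x-z)\cdot z\ge0$ on $F_j$, so $\phi_t(x)\le e^{-\rho^2/2}\phi_t(x-z)$ there. On the affine hull of $F_j$, the function $\phi_t(x-z)$ is $(2\pi t)^{-j/2}\le1$ times a Gaussian probability density. Under that density, $Y$ is the largest absolute value of $l$ centered normal variables with variances at most one. Thus one chain contributes at most
\[
Ce^{-(j+1)L}\,E\big[(1+\rho+Y)^{j+2l}e^{(\rho+Y)^2/16-\rho^2/2}\big]\le Ce^{-(j+1)L}.
\]
Summing over the chains proves \eqref{chain}.

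Now sum \eqref{euler} with $l=0$ over the chains and apply \eqref{chain}. This gives
\begin{equation}\label{recursion}
|G_{j+1}(t)+2tG_j'(t)|\le CL\{G_j(t)+1\}.
\end{equation}
Since $G_{j+1}\ge0$, we have $G_j'\le CL(G_j+1)$. Hence $G_j(t')+1\le C\{G_j(t)+1\}$ whenever $t\le t'$ in $\mathcal T$. Using this for $j+1$ and $j$, and integrating \eqref{recursion} after division by $2t$, we obtain
\begin{equation}\label{step}
(t'-t)\{G_{j+1}(t')+1\}\le C\int_t^{t'}(G_{j+1}+1)\le C\{G_j(t)+1\}.
\end{equation}

For $j=0$ we can say more, because $K\subset\{x:z_K\cdot x\ge|z_K|^2\}$. A one-dimensional integration gives
\begin{equation}\label{base}
\Big|\int_K\partial_{z_K}^l\phi_t\Big|\le C_l,\qquad \Big|\int_K\partial_{z_K}\phi_t\Big|\le\sup_{u\ge0}u\Phi'(u)\le1.
\end{equation}
So \eqref{euler} yields $G_1\le1-2tg'$, and therefore $0\le\int_{\mathcal T}G_1\le2(\omega-1/L)$. It follows that $\omega\ge1/L$ and that $G_1(t_1)+1\le4L\omega$ for some $t_1$ in the left half of $\mathcal T$. Starting at $t_1$, apply \eqref{step} with steps of length $1/(2iL)$, and then move forward to $t=1$. This gives
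\[
G_j(1)+1\le CL^j\omega,\qquad 1\le j\le i.
\]

Finally, the weights and the points $z_F$ do not depend on $t$. Applying \eqref{euler} $i$ times therefore expresses $(-2t\partial_t)^ig$ as a linear combination of sums $\sum w\int_{F_j}\partial_{b_1}\cdots\partial_{b_l}\phi_t$. Here $j+l\le i$, each $b$ is one of $z_{F_0},\ldots,z_{F_j}$, and the number of sums and their coefficients depend only on $i$. At $t=1$, a sum with $j\ge1$ is at most $CL^{j+l}\omega$ in absolute value, by \eqref{chain}. A sum with $j=0$ is at most $C\le CL\omega$, by \eqref{base}. Since $g^{(i)}(1)$ is a fixed linear combination of $(t\partial_t)^{i'}g(1)$ for $1\le i'\le i$, the lemma follows.
\end{proof}

\begin{lem}\label{lem:cov}
Let $K$ and $L$ be as in Lemma \ref{lem:dilate}, fix $b\in\R^n$, and put $U(W)=\gamma(K;b,W)$. For positive definite $W$ let
\[
\omega=1/L+\sup\{|U(W')-U(W)|:(1-3/L)W\le W'\le(1+3/L)W\}.
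\]
If $H_1,\ldots,H_i$ are symmetric and $-W\le H_l\le W$ for all $l$, then
\[
|U^{(i)}(W)[H_1,\ldots,H_i]|\le C_iL^i\omega,
\]
where $C_i$ depends only on $i$. Note that $\omega\le2$.
\end{lem}

\begin{proof}
An affine change of variables reduces the claim to $b=0$ and $W=I$. By polarization we may take every $H_l$ equal to one matrix $H$ with $\|H\|\le1$. In terms of spectral projections,
\[
H=\int_0^1\{\mathbf 1(H>u)-\mathbf 1(H<-u)\}\,du.
\]
By multilinearity, it is therefore enough to treat $i$ commuting orthogonal projections. These are sums of members of a family $\Pi_1,\ldots,\Pi_d$ of mutually orthogonal projections, with $d\le2^i$. So it suffices to bound by $C\omega$ the partial derivatives of order $i$ at zero of
\[
u(a)=U\Big(I+L^{-1}\sum_{l=1}^da_l\Pi_l\Big)-U(I),\qquad a\in[-1,1]^d.
\]

Clearly $|u|\le\omega$. Fix $a$ and $l$, and let $W_a$ be the matrix in the last display. Condition on the component of the Gaussian vector orthogonal to the range of $\Pi_l$. The corresponding section of $K$ is empty or is an intersection of at most $e^L$ half-spaces. Varying $a_l$ multiplies the covariance on that section by a scalar. Apply Lemma \ref{lem:dilate} to the rescaled section and average over the conditioning. For every $j\ge1$ this gives
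\[
|\partial_{a_l}^ju(a)|\le C_j\big\{U\big(W_a-L^{-1}(1+a_l/L)\Pi_l\big)-U(W_a)+2/L\big\}\le C_j\omega.
\]
Multiply $u$ by a fixed smooth cutoff that is supported in the cube and equals one near zero. The bounds on the pure derivatives show that the Fourier transform of the product, at frequency $\vartheta$, is at most $C_j\omega(1+|\vartheta|)^{-j}$ for every $j$. Fourier inversion now bounds the mixed derivatives.
\end{proof}

\begin{lem}\label{lem:slope}
Let $K=\{x:|c_j^\top x|\le w_j,\ j\le N\}$ with all $w_j>0$, let $L=4+\log(2N)$, and let $W$ be positive definite. Put $h(\tau)=\gamma(e^\tau K;0,W)$, define $\tau_*$ by $h(\tau_*)=1-\alpha$, and set $\lambda=h'(\tau_*)$. There are $C,\nu>0$, depending only on $\alpha$, such that
\[
C^{-1}\le\lambda\le CL,\qquad \lambda/2\le h'(\tau)\le2\lambda\quad\text{for }|\tau-\tau_*|\le\nu/L.
\]
\end{lem}

\begin{proof}
After a linear map we may take $W=I$. Lemma \ref{lem:dilate}, applied to $e^\tau K$, gives
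\[
h'\le CL,\qquad |h''(\tau)|\le CL^2\{h(\tau+1/L)-h(\tau)+2/L\}.
\]
For small $\nu$, the first bound keeps $h$ in $[(1-\alpha)/2,\,1-\alpha/2]$ on the stated interval. Each slab defining $e^\tau K$ then has probability at least $(1-\alpha)/2$, so $e^\tau K$ contains a centered ball of radius $1/C$. By convexity, $e^{\tau+u}K$ contains the $(u/C)$-neighborhood of $e^\tau K$ for $u>0$. The isoperimetric inequality gives $h'(\tau)\ge1/C$. Next, log-concavity gives
\[
h(\tau+1/L)-h(\tau)\le\log\frac{h(\tau+1/L)}{h(\tau)}\le(e^{1/L}-1)\frac{h'(\tau)}{h(\tau)}.
\]
Hence $|h''|\le CLh'$ on the interval. Decreasing $\nu$ if necessary finishes the proof.
\end{proof}

\section*{Proof of Theorem \ref{thm:main}}

\emph{Step 1: Reduction to a Gaussian probability.}
On $\Psi$, the matrices $\Sigma_x^{1/2}$, $P_x$, $V_x$ and all their derivatives are bounded in operator norm. Since $P_x\le\Sigma_x^{-1}$, we also have
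\[
V_x\ge\{I_m\otimes A(x)^{-1}+D^{-1}\}^{-1}\ge I/C.
\]
Put $K(x)=\{z:|c_j^\top z|\le w_j(x),\ j\le N\}$. There is a constant $C_1$ such that, for all $j$ and all $x,x'\in\Psi$,
\begin{equation}\label{lip}
w_j(x)\le e^{C_1|x-x'|}w_j(x'),\qquad V_x\le e^{2C_1|x-x'|}V_{x'}.
\end{equation}

Denote the true value by $\psi_0\in\Psi_0$. Let $h$, $\tau_*$ and $\lambda$ be as in Lemma \ref{lem:slope} for $K(\psi_0)$ and $V_{\psi_0}$, so that $\tau_*=\log q_{\rm or}(\psi_0)$. By \eqref{lip} and Anderson's inequality,
\begin{equation}\label{sandwich}
h(\tau-d)\le\gamma\{e^\tau K(\xt);0,V_\psi\}\le h(\tau+d),\qquad d=C_1(|\xt-\psi_0|+|\psi-\psi_0|).
\end{equation}

We may assume that $\Lambda\ge C_0L$ for a large constant $C_0$. In case (c) this is the choice of $\eta_0$. In cases (a) and (b) we replace $\Lambda$ by $C_0L$, which changes only constants. Cover $\Psi_0$ by finitely many open balls whose closures lie in the interior of $\Psi$. For large $C_0$, one of them contains the closed ball of radius $2/\Lambda$ about $\psi_0$. Put
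\[
\delta=\Lambda/\sqrt m\le Cm^{-\kappa}.
\]
It suffices to consider large $m$, since \eqref{coverage} holds for bounded $m$ after enlarging $C$.

Let $B(x,\psi)=D(P_x-P_\psi)\Sigma_\psi^{1/2}$. Under \eqref{couple} we have $\theta-\thh=e+B(\ph,\psi)Z$, and the second term is a function of $Q^\top y$. Define
\[
F(\xt;x,\psi,\tau)=\gamma\{e^\tau K(\xt);B(x,\psi)Z,V_\psi\},\qquad \bar F(x,\psi,\tau)=E_\xi F(x+\eta\xi;x,\psi,\tau).
\]
By \eqref{indep}, if $\tau$ is a function of $\ph$, then under the parameter value $\psi$,
\begin{equation}\label{condprob}
\Pr(M\le e^\tau\mid Q^\top y,\xi)=F(\pt;\ph,\psi,\tau).
\end{equation}
We work with the rescaled random function
\[
f(a,b,t)=\frac\Lambda\lambda\Big\{\bar F\Big(\psi_0+\frac a\Lambda,\ \psi_0+\frac b\Lambda,\ \tau_*+\frac t\Lambda\Big)-(1-\alpha)\Big\}
\]
on the domain $|a|\le1$, $|b|\le1$, $|t|\le3C_1+1$.

\medskip\noindent
\emph{Step 2: Smoothness.}
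We show that, for large $C_0$,
\begin{itemize}
\item[(i)] $f$ is smooth and $E\|f\|_j^2\le C_j$ for every $j$;
\item[(ii)] $f(b,b,t)$ and $\nabla_af(b,b,t)$ are nonrandom;
\item[(iii)] $\partial_tf(b,b,t)\ge1/16$.
\end{itemize}

We first move the dependence on $(x,\tau)$ out of the polyhedron. In cases (a) and (c), hold $\xt$ fixed with $|\xt-\psi_0|\le2/\Lambda$, and put $K'=e^{\tau_*}K(\xt)$ and $R=e^{\tau_*-\tau}I$. In case (b), where $\xt=x$, let $\mathbf C$ be the matrix with rows $c_j^\top$. Put $K'=e^{\tau_*}K(\psi_0)$ and
\[
R=e^{\tau_*-\tau}\Big[I+\mathbf C^\top(\mathbf C\mathbf C^\top)^{-1}\,{\rm diag}\Big\{\frac{\sigma_j(\psi_0)}{\sigma_j(x)}-1\Big\}\,\mathbf C\Big].
\]
In every case, $z\in e^\tau K(\xt)$ if and only if $Rz\in K'$. Hence
\[
F=\gamma(K';RBZ,RV_\psi R^\top).
\]
Here $K'$ does not depend on $(x,\psi,\tau)$, all derivatives of $R$ and $B$ are bounded, and $\|R-I\|+\|B\|\le C/\Lambda$. Below, $\partial^j$ denotes any derivative of order $j$ in $(x,\psi,\tau)$.

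Choose a constant $\mu>0$ with $RV_\psi R^\top\ge2\mu I$, and set
\[
W=R(V_\psi+BB^\top)R^\top,\qquad S=RB/\sqrt\mu,\qquad \chi(z)=\gamma(K';\sqrt\mu\,z,W-\mu I).
\]
Then $\|S\|\le C/\Lambda\le1/2$. If $Z'$ is an independent copy of $Z$, adding covariances shows that
\[
F=E\big[\chi\{SZ+(I-SS^\top)^{1/2}Z'\}\mid Z\big].
\]
Expand $\chi=\sum_{l\ge0}\langle\chi_l,\mathcal H_l\rangle$ in Hermite tensors, normalized so that $E\langle T,\mathcal H_l(Z)\rangle^2=|T|^2$ for symmetric $l$-tensors $T$. Mehler's formula, which follows by computing the last conditional expectation for the functions $\exp(u\cdot z-|u|^2/2)$, gives
\begin{equation}\label{mehler}
F=\gamma(K';0,W)+\sum_{l\ge1}\big\langle(S^\top)^{\otimes l}\chi_l,\ \mathcal H_l(Z)\big\rangle.
\end{equation}

Consider the first term. We have $\|W-V_{\psi_0}\|\le C/\Lambda$. By \eqref{lip} and Anderson's inequality, $\gamma(K';0,W')$ lies between $h(\tau_*-C/\Lambda)$ and $h(\tau_*+C/\Lambda)$ whenever $(1-3/\Lambda)W\le W'\le(1+3/\Lambda)W$. This $C$ does not grow with $C_0$, so we may assume that $C/\Lambda\le\nu/L$. By Lemma \ref{lem:slope}, all these probabilities are within $C\lambda/\Lambda$ of $1-\alpha$. Lemma \ref{lem:cov}, with $\Lambda$ in place of $L$, and the chain rule now give
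\[
|\partial^j\{\gamma(K';0,W)-(1-\alpha)\}|\le C\lambda\Lambda^{j-1},\qquad j\ge0.
\]

Consider next the series. Lemma \ref{lem:cov} gives $|\partial^j\chi(z)|\le C\Lambda^j$ for all $z$. By Parseval's identity, $\sum_l|\partial^j\chi_l|^2\le C\Lambda^{2j}$. Uniformly in $l\ge1$,
\[
\|(S^\top)^{\otimes l}\|\le C/\Lambda,\qquad \|\partial^i(S^\top)^{\otimes l}\|\le Cl^i2^{-\max(l-i,0)}\le C\quad(i\ge1).
\]
By Leibniz's rule and orthogonality, the series can be differentiated termwise in $L^2$, and its derivatives of order $j$ have $L^2$ norm at most $C\Lambda^{j-1}$. Since $\lambda\ge1/C$, we conclude that
\begin{equation}\label{Fbound}
\big[E|\partial^j\{F-(1-\alpha)\}|^2\big]^{1/2}\le C\lambda\Lambda^{j-1},\qquad j\ge0.
\end{equation}
In cases (a) and (b), $\bar F=F$. In case (c), if $\varrho$ is the density of $\xi$, then
\[
\bar F-(1-\alpha)=\int\{F(\xt;x,\psi,\tau)-(1-\alpha)\}\,\Lambda^k\varrho\{\Lambda(\xt-x)\}\,d\xt.
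\]
The derivatives of order $i$ of the kernel have $L^1$ norm at most $C\Lambda^i$, so \eqref{Fbound} holds for $\bar F$ as well. Rescaling and Sobolev's inequality prove (i).

For (ii), note that $Z$ enters $F$ only through the mean $RBZ$, and that $B(\psi,\psi)=0$. Since $K'$ is symmetric, its Gaussian probability has zero gradient with respect to the mean at zero. Thus neither the value nor the first derivatives involve $Z$ when $x=\psi$.

For (iii), let $\widetilde h(\tau)$ be the middle term of \eqref{sandwich}, where now $d\le3C_1/\Lambda$. Take $C_0$ so large that $(3C_1+1)/\Lambda\le\nu/(4L)$. The root of $\widetilde h=1-\alpha$ is within $d$ of $\tau_*$. By Lemma \ref{lem:slope} applied to $\widetilde h$, the derivative $\widetilde h'$ varies by a factor of at most $4$ on $|\tau-\tau_*|\le\nu/(2L)$. By \eqref{sandwich}, the increment of $\widetilde h$ over this interval is at least
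\[
h\{\tau_*+\nu/(4L)\}-h\{\tau_*-\nu/(4L)\}\ge\lambda\nu/(4L).
\]
Hence $\widetilde h'\ge\lambda/16$ there. Averaging over $\xi$ gives (iii).

\medskip\noindent
\emph{Step 3: The gain from averaging over the estimator.}
Take $J$ large in \eqref{regular}, depending on $r$ and $\kappa$, and put $\zeta^\circ(b)=\Lambda\zeta(\psi_0+b/\Lambda)$ for $|b|\le1$. Reset $\zeta^\circ$ to zero on the event $\|\zeta^\circ\|_{2r}>\delta^{1/2}$. By Markov's inequality, this event has probability at most $C\delta^{J/2}\le Cm^{-r-2}$. Thus
\begin{equation}\label{zeta}
\|\zeta^\circ\|_{2r}\le\delta^{1/2},\qquad E\|\zeta^\circ\|_{2r}^4\le C\delta^4,\qquad \|E\zeta^\circ\|_{2r}\le C\delta^2.
\end{equation}
Write $\widehat a(b)=b+\zeta^\circ(b)$. Under $\psi=\psi_0+b/\Lambda$,
\begin{equation}\label{good}
\Pr\{\ph\ne\psi_0+\widehat a(b)/\Lambda\}\le Cm^{-r-2}.
\end{equation}

Let $g(a,b)$ be a random function on $|a|,|b|\le2^{-i}$, where $i\le r$. Suppose that $g(b,b)=0$ and that $\nabla_ag(b,b)$ is nonrandom. For $|b|\le2^{-i-1}$ and large $m$, Taylor's formula gives
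\[
g(\widehat a(b),b)=\nabla_ag(b,b)\cdot\zeta^\circ(b)+\int_0^1(1-u)\nabla_a^2g(b+u\zeta^\circ(b),b)[\zeta^\circ(b),\zeta^\circ(b)]\,du.
\]
Differentiate up to $j\le2r$ times in $b$. The derivatives of the integral are at most $C\|g\|_{j+2}\|\zeta^\circ\|_{2r}^2$. Taking expectations and using \eqref{zeta} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{gain}
\big\|Eg(\widehat a(\cdot),\cdot)\big\|_j\le C\delta^2\big(E\|g\|_{j+2}^2\big)^{1/2}\qquad\text{on }|b|\le2^{-i-1}.
\end{equation}

\medskip\noindent
\emph{Step 4: A smooth version of the iteration.}
Let $t_0(a)=\Lambda\{\log q_0(\psi_0+a/\Lambda)-\tau_*\}$ for $|a|\le1$. By \eqref{sandwich}, $|t_0|\le3C_1$. By the definition of $q_0$, $f(a,a,t_0(a))=0$. Properties (i)--(iii) and the implicit function theorem show that all derivatives of $t_0$ are bounded.

Put $j_i=2(r-i)$. For $i=0,\ldots,r$ we construct nonrandom functions $t_i$ on $|a|\le2^{-i}$ with $\|t_i-t_0\|_{j_i}\le C\delta^2$, such that
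\[
\pi_i(b,u)=Ef\{\widehat a(b),\,b,\,t_i(\widehat a(b))+u\},\qquad |b|\le2^{-i-1},\ |u|\le1/2,
\]
satisfies
\begin{equation}\label{induction}
\|\pi_i(\cdot,0)\|_{j_i}\le C\delta^{2i+2}.
\end{equation}
For $i=0$, apply \eqref{gain} to $g(a,b)=f(a,b,t_0(a))$. Its hypotheses hold by (i) and (ii).

Suppose that $t_i$ has been constructed. By (i) and \eqref{zeta}, $\pi_i$ and $\partial_u\pi_i$ have bounded $C^{j_i}$ norms. By (iii),
\begin{equation}\label{pislope}
\partial_u\pi_i\ge1/16-CE(\|f\|_2|\zeta^\circ(b)|)\ge1/32.
\end{equation}
If $i<r$, the equation $\pi_i(b,u)=0$ therefore has a unique solution $u_i(b)$, and the implicit function theorem gives $\|u_i\|_{j_i}\le C$. The identity
\[
u_i(b)=-\pi_i(b,0)\Big/\int_0^1\partial_u\pi_i\{b,zu_i(b)\}\,dz
\]
improves this to $\|u_i\|_{j_i}\le C\delta^{2i+2}$. Set $t_{i+1}=t_i+u_i$ and
\[
g(a,b)=f\{a,b,t_i(a)+u_i(a)\}-f\{a,b,t_i(a)+u_i(b)\}.
\]
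Then $g(b,b)=0$, and $\nabla_ag(b,b)=\partial_tf\{b,b,t_{i+1}(b)\}\nabla u_i(b)$ is nonrandom. Writing $g$ as $u_i(a)-u_i(b)$ times an average of $\partial_tf$ shows that $\|g\|_{j_i}\le C\delta^{2i+2}\|f\|_{j_i+1}$. Finally,
\[
Eg(\widehat a(b),b)=\pi_{i+1}(b,0)-\pi_i\{b,u_i(b)\}=\pi_{i+1}(b,0).
\]
So \eqref{gain} proves \eqref{induction} for $i+1$.

\medskip\noindent
\emph{Step 5: Return to the actual bootstrap.}
We show by induction on $i\le r$ that
\begin{equation}\label{track}
\big|\Lambda\{\log q_i(\psi_0+a/\Lambda)-\tau_*\}-t_i(a)\big|\le Cm^{-r-1},\qquad |a|\le2^{-i}.
\end{equation}
For $i=0$ the left side vanishes. Assume \eqref{track} for $i$, and take expectations in \eqref{condprob} under $\psi=\psi_0+b/\Lambda$. Since $0\le F\le1$, the exceptional event in \eqref{good} causes an error of at most $Cm^{-r-2}$, whatever the values of $q_i$ on it. Off that event we use \eqref{track} and $E\|f\|_1\le C$. As $\Lambda/\lambda\le Cm$, we find that
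\begin{equation}\label{actual}
\Pr\{M\le q_i(\ph)e^{u/\Lambda}\}=1-\alpha+\frac\lambda\Lambda\big\{\pi_i(b,u)+O(m^{-r-1})\big\},
\end{equation}
uniformly in $|b|\le2^{-i-1}$ and $|u|\le1/2$. If $i<r$, then \eqref{pislope} shows that $\Lambda$ times the logarithm of the $(1-\alpha)$-quantile of $M/q_i(\ph)$ equals $u_i(b)+O(m^{-r-1})$. By \eqref{iterate}, this proves \eqref{track} for $i+1$.

Now take $i=r$, $b=0$ and $u=0$ in \eqref{actual}. Since $\lambda\le CL$ and $m^{-1}\le\delta^2$, the bound \eqref{induction} gives \eqref{coverage}.

For the remaining claims, work under $\psi_0$ and off the exceptional event in \eqref{good}. By \eqref{sandwich}, $|\log q_0(\ph)-\tau_*|\le C_1(2|\ph-\psi_0|+\eta)$. By Step 4 and \eqref{track}, $|\log q_r(\ph)-\log q_0(\ph)|\le C\Lambda/m$. Together with \eqref{lip}, these show that the logarithm of each ratio in \eqref{length} is at most
\[
\Delta=C_1(3|\ph-\psi_0|+2\eta)+C\Lambda/m=O_P(m^{-1/2}+\eta)
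\]
in absolute value. This proves \eqref{length}.

It also places the conditional coverage between the two values $F(\psi_0;\ph,\psi_0,\tau_*\pm\Delta)$. These equal $1-\alpha+(\lambda/\Lambda)f^\circ(\widehat a(0),0,\pm\Lambda\Delta)$, where $f^\circ$ is the function $f$ for case (a) with the weights $w_j(\psi_0)$ and the present $\Lambda$. Step 2 applies to $f^\circ$, since in case (a) it uses only $\Lambda\ge C_0L$. The arguments lie in the domain because $\Lambda\Delta\le2C_1+o(1)$. As $f^\circ(0,0,0)=0$ and $\|f^\circ\|_1=O_P(1)$, both values are $1-\alpha+O_P\{\lambda(m^{-1/2}+\eta)\}$. This proves \eqref{conditional}.\qed

\section*{Proof of Proposition \ref{prop:ml}}
Under \eqref{couple}, the REML criterion divided by $2m$ equals $\mathcal K(x,\psi)+\mathcal R(x,\psi)$, up to terms free of $x$. Here $m\mathcal K$ is the Kullback--Leibler divergence between the laws of $Q^\top y$ under $\psi$ and under $x$, and
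\[
\mathcal R(x,\psi)=\frac1{2m}\big\{Z^\top\Sigma_\psi^{1/2}P_x\Sigma_\psi^{1/2}Z-{\rm tr}(P_x\Sigma_\psi)\big\}.
\]
All derivatives of $\mathcal K$ are bounded, and $\mathcal K(\psi,\psi)=0$. Put $H=\Sigma_x-\Sigma_\psi$, and let $\|\cdot\|_F$ be the Frobenius norm. The covariance matrices involved have eigenvalues bounded above and away from zero, so
\[
Cm\mathcal K\ge\|Q^\top HQ\|_F^2\ge\|H\|_F^2-2p\|H\|^2\ge(m-2p)\|A(x)-A(\psi)\|^2.
\]
Hence $\mathcal K\ge|x-\psi|^2/C$, and $\mathcal I(\psi)=\nabla_x^2\mathcal K(\psi,\psi)\ge I/C$ on $\mathcal U$.

Every derivative of $\mathcal R$ is a centered Gaussian quadratic form whose matrix has Frobenius norm $O(m^{-1/2})$. Its $L^q$ norm is therefore $O(m^{-1/2})$ for each $q<\infty$. By Sobolev's inequality on a finite cover, the same holds for $\rho=\|\mathcal R\|_{J+2}$, taken over $\Psi\times\mathcal U$.

Let $\rho_0$ be a small constant and suppose that $\rho\le\rho_0$. For each $\psi\in\mathcal U$, every minimizer lies within $C\sqrt\rho$ of $\psi$. That neighborhood is interior to $\Psi$, and the Hessian of the criterion is at least $I/C$ on it. So the minimizer is unique; write it as $\psi+\zeta(\psi)$. The implicit function theorem gives $\|\zeta\|_J\le C$. The first-order condition reads
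\[
\Big\{\int_0^1\nabla_x^2(\mathcal K+\mathcal R)(\psi+u\zeta(\psi),\psi)\,du\Big\}\zeta(\psi)=-\nabla_x\mathcal R(\psi,\psi).
\]
The matrix in braces and its inverse have bounded $C^J$ norms, so $\|\zeta\|_J\le C\rho$. That matrix is then within $C\rho$ of $\mathcal I$ in $C^J$, and hence
\[
\big\|\zeta+\mathcal I^{-1}\nabla_x\mathcal R(\psi,\psi)\big\|_J\le C\rho^2.
\]
Set $\zeta=0$ when $\rho>\rho_0$, an event whose probability is smaller than every power of $m^{-1}$. Since $E\mathcal R=0$ and $E\rho^2=O(m^{-1})$, all three parts of \eqref{regular} follow.

For ML, let the columns of $X_0$ be an orthonormal basis of the column space of $X$. Then
\[
\log\det\Sigma_x=\log\det(Q^\top\Sigma_xQ)-\log\det(X_0^\top\Sigma_x^{-1}X_0).
\]
This adds to $\mathcal R$ a nonrandom function that is $O(p/m)$ together with all its derivatives. For bounded $p$, the same argument applies with $\|E\mathcal R\|_{J+2}=O(m^{-1})$.\qed

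\section*{Proof of Theorem \ref{thm:lower}}
We use a symmetric form of the random polyhedron of \cite{Nazarov2003}. That such polyhedra approximate a ball with $\exp\{O(\sqrt m)\}$ facets is shown in \cite{DNS2023}; we prove the version needed here.

Let the $c_j$ be independent and uniform on the unit sphere, and let $Z\sim\Nor(0,I_m)$ be independent of them. Then $M_0=\max_j|c_j^\top Z|$ has the law of $|Z|Y$, where $Y$ is the maximum of $N$ independent variables with density proportional to $(1-u^2)^{(m-3)/2}$ on $[0,1]$. Let $T$ be the upper tail function of one such variable, and define $u_0$ by $NT(u_0)=1$.

The normalizing constant of the density is of order $\sqrt m$. Integrating over $[u,u+m^{-1/2}]$ gives $T(u)\ge C^{-1}e^{-2mu^2}$ for $u\le1/4$. Hence $mu_0^2\ge a\sqrt m/4$ for large $m$. Log-concavity of the density gives $-d\log T/d\log u\ge(m-3)u^2$. For fixed $H>0$ and large $m$, it follows that
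\[
NT(u_0e^{H/\sqrt m})\le e^{-aH/5},\qquad NT(u_0e^{-H/\sqrt m})\ge e^{aH/5}.
\]
Thus $\log Y=\log u_0+O_P(m^{-1/2})$. Also $\log|Z|=\log\sqrt m+O_P(m^{-1/2})$.

Put $\epsilon=\min\{\alpha/4,(1-\alpha)/2\}$. By averaging over the $c_j$, there are a constant $H$ and, for all large $m$, nonrandom unit vectors $c_j$ such that
\[
\Pr(w_-\le M_0\le w_+)\ge1-\epsilon,\qquad w_\pm=u_0\sqrt m\,e^{\pm H/\sqrt m}.
\]
Fix these vectors. With $V(\psi)=\psi/(1+\psi)$, we have $\theta\mid y\sim\Nor(V(\psi)y,V(\psi)I)$ and $\thh=V(\ph)y$. Choose $\psi_m=1+O(m^{-1/2})$, $\psi_m>1$, so that
\[
V(\psi_m)^{1/2}w_-=V(1)^{1/2}w_+=:w_*.
\]

Suppose that the conditional coverage converges uniformly to $1-\alpha$. Under $\psi_m$, Anderson's inequality bounds it by $\epsilon<1-\alpha$ on the event $\widehat w<w_*$. That event therefore has probability tending to zero under $\psi_m$. The laws of $(y,\xi)$ under $\psi_m$ and under $\psi=1$ are mutually contiguous, so the same holds under $\psi=1$.

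Under $\psi=1$ we also have $|V(\ph)-V(1)|\le m^{-1/3}$ with probability tending to one. By Anderson's inequality again, with probability tending to one the conditional coverage is at least
\[
\pi(y)=\Pr\Big\{\max_j|c_j^\top(e+m^{-1/3}y)|\le w_*\ \Big|\ y\Big\},\qquad e\sim\Nor(0,I/2).
\]
The law of $e+m^{-1/3}y$ is $\Nor\{0,(1/2+2m^{-2/3})I\}$. Its Kullback--Leibler divergence from $\Nor(0,I/2)$ is $O(m^{-1/3})$, so $E\pi(y)\ge1-\alpha/4-o(1)$. By Markov's inequality, $\pi(y)\ge1-\alpha/2$ with probability at least $1/2-o(1)$. This contradicts convergence to $1-\alpha$.\qed

\section*{Proof of Corollary \ref{cor:net}}
Let $M_{\mathcal C}$ be the analogue of $M$ with the supremum over $\mathcal C$. The weights are Lipschitz in $c$ and bounded away from zero, so
\[
M\le M_{\mathcal C}\le M+Cm^{-r-2}|\theta-\thh|.
\]
Outside an event of probability $O(m^{-r-2})$, we have $|\theta-\thh|\le|\varepsilon|+C|Q^\top y|\le C\sqrt m$ and, by \eqref{good} and \eqref{track}, $q_r(\ph)\ge e^{\tau_*}/C\ge1/C$. There, $M\le q_r(\ph)\exp(-Cm^{-r-3/2})$ implies $M_{\mathcal C}\le q_r(\ph)$. Apply \eqref{actual} with $i=r$ and $b=0$, at $u=0$ and at $u=-C\Lambda m^{-r-3/2}=O(m^{-r-1})$. Since $\partial_u\pi_r$ is bounded, the result follows from \eqref{induction}.\qed

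\end{document}
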